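# α-Rank against Evolution: A Top-Ranked Agent That the Replicator Dynamics Eliminate from Every Interior Start

Claude

*Autonomous unpublished manuscript*

## Abstract

At large ranking-intensity, α-Rank concentrates on the Markov-Conley chains (MCCs) of a game, which are meant to represent the long-run behavior of the replicator dynamics. We show that this representation can fail on every interior trajectory. We construct an explicit game with eight players, two strategies each, and a unique MCC. One strategy is used in every profile of the MCC, so its α-Rank score tends to one. The multi-population replicator dynamics drive this strategy to extinction, exponentially fast, from every fully mixed initial condition. It follows that any two games with the same strategy sets can be joined, using eight extra players, so that α-Rank at large intensity reports the first game while the replicator dynamics asymptotically play the second. These constructions use exact relations among the payoffs. We also prove a quantitative separation that holds on an open set of two-player games. In $N\times N$ games, the limiting score of the profiles that survive iterated strict dominance can be as small as $N^{-\Omega(N)}$. For fixed population size, this is optimal up to the constant in the exponent.

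## 1 Introduction

This paper presents a game in which α-Rank and the evolutionary dynamics behind it reach opposite verdicts on an agent, whatever the fully mixed initial condition.

Omidshafiei et al. [1] proposed α-Rank as a way of ranking agents by long-run evolutionary success. The method computes the stationary distribution of a Markov chain on pure strategy profiles. As the ranking-intensity $\alpha$ grows, this distribution concentrates on the sink components of the game's response graph, called Markov-Conley chains (MCCs). The bridge to continuous time is a theorem of [1]: each asymptotically stable sink chain component of the replicator dynamics contains an MCC. Agents that appear in no MCC are accordingly treated as transient.

How far can this bridge be strengthened? In two-player zero-sum games, the MCC determines the replicator attractor exactly [5]. In general games, an MCC can lie outside every attractor [6], and fully mixed trajectories can escape from the faces that it spans [7]. These examples show that *some* trajectories leave an MCC. They leave room for much weaker guarantees, which would still justify the ranking. For instance, one could ask only that some interior trajectory keep returning to some MCC. One could even ask only that an agent with score one avoid extinction from at least one interior initial condition.

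**Main contributions.** We show that both of these minimal guarantees are false for the multi-population model.

1. There is an eight-player, two-strategy game with a unique MCC in which an agent with limiting score one dies out along every interior replicator trajectory (Theorem 3.1.1). The same failure therefore affects every ranking method supported on MCCs.
2. The failure persists in a variant where every interior trajectory converges to a Nash equilibrium (Theorem 3.2.1).
3. With eight auxiliary players, the game seen by α-Rank at large $\alpha$ and the game seen by the replicator dynamics at large times can be prescribed independently (Theorem 3.2.2).
4. In two-player $N\times N$ games, at fixed population size, the smallest possible limiting score of the profiles that survive iterated strict dominance is $N^{-\Theta(N)}$ for even $N$. The upper bound holds on an open set of games (Theorem 3.3.1).

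The first three results rely on exact relations among the payoffs, and we do not claim that they survive perturbation.

**Paper overview.** Section 2 recalls the two models and builds the game. Section 3 states the results, and Section 4 discusses their scope. The Supplementary Material covers related work and contains all proofs.

## 2 Preliminaries and Methods

### 2.1 Game Theoretic Concepts

#### 2.1.1 Games and Replicator Dynamics

A game has players $k=1,\dots,K$, finite strategy sets $S^k$, and payoffs $M^k$ on $S=\prod_k S^k$, extended multilinearly to mixed profiles. As in [1], strategies are also called agents. The multi-population replicator dynamics are

$$\dot x^k_i=x^k_i\big(M^k(i,x^{-k})-M^k(x)\big).$$

A trajectory is *interior* if every strategy has positive probability at time $0$.

Suppose that a player has strategies $0$ and $1$, that strategy $0$ pays zero, and that strategy $1$ pays $\Delta$, a multilinear function of the other players' strategies. Write the probability of strategy $1$ as $\sigma(y)$, where $\sigma(y)=1/(1+e^{-y})$. We call $y$ the player's *logit*. The replicator equation then reads

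$$\dot y=\Delta.$$

#### 2.1.2 Markov-Conley Chains and α-Rank

The *response graph* has vertex set $S$. It has an edge from $s$ to $s'$ when the two profiles differ in one player's strategy and that player's payoff at $s'$ is at least its payoff at $s$. An *MCC* is a strongly connected component of this graph with no outgoing edge.

Fix a population size $m\ge2$. The fixation probability used in [1] is

$$\rho(u)=\Big(\sum_{l=0}^{m-1}e^{-lu}\Big)^{-1}.$$

It satisfies

$$\tfrac1m\le\rho(u)\le1\quad(u\ge0),\qquad \tfrac1m e^{(m-1)u}\le\rho(u)\le e^{(m-1)u}\quad(u\le0).\tag{1}$$

Let $Q$ be the generator of the continuous-time chain in which a unilateral deviation by player $k$ from $s$ to $s'$ occurs at rate $\rho\big(\alpha(M^k(s')-M^k(s))\big)$. The transition matrix of [1] is $I+\eta Q$ for a constant $\eta>0$. The *α-Rank distribution* $\pi_\alpha$ is thus the unique stationary distribution of $Q$.

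The *score* of a set of profiles is its mass under $\pi_\alpha$. The score of an agent is that of the profiles that use it. A *limiting score* is a limit as $\alpha\to\infty$ with $m$ fixed.

### 2.2 Conceptual Example: A Barrier That a Near-Tie Can Cross

Consider three identical players, called *racers*. A racer who plays $1$ earns $\varphi(p,q)$, where $p$ and $q$ are the probabilities with which the other two play $1$, and

$$\varphi(p,q)=1-2p-2q+5pq.$$

This is a small modification of a gadget of Biggar and Papadimitriou [6], whose last coefficient is $4$.

We have $\varphi(0,0)=1$ and $\varphi(1,0)=-1$. In the response graph, one racer can therefore leave the profile $000$, but a second cannot follow. In particular, $111$ is unreachable from $000$.

On the other hand, $\varphi(p,p)\ge1/5$ for every $p$. Under the replicator dynamics, racers who move together pass from $000$ to $111$. Define the *spread* of a vector of logits by $D(y)=\max_i y_i-\min_i y_i$.

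**Lemma 2.2.1 (Crossing the barrier).** *Let $\Phi^\theta$ be the flow on $\mathbb R^3$ of $\dot y_i=\varphi(\sigma(y_j),\sigma(y_l))$, where $\{i,j,l\}=\{1,2,3\}$. If $D(y)\le e^{-40}/20$, then along $\Phi^\theta(y)$, $\theta\ge0$, the spread stays below $1/10$ and every coordinate increases at rate at least $1/10$.*

*Proof.* See Section 5.2.1.

The lemma covers only a thin tube of initial conditions. Our task is to steer every trajectory into that tube without opening a path across the barrier in the response graph.

### 2.3 The Game Γ

The game $\Gamma$ has three *clock* players $a_0,a_1,a_2$ (indices modulo $3$), three racers $b_1,b_2,b_3$, a *flag* $f$, and a *witness* $w$. Each symbol also denotes the probability that the player uses strategy $1$.

Put $r=10^6$. Strategy $0$ always pays zero. With $\{i,j,l\}=\{1,2,3\}$, strategy $1$ pays

$$
\begin{aligned}
\Delta_{a_k}&=1-r\,a_{k+1},\\
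\Delta_{b_i}&=a_0\,(1+b_j+b_l-3f)+a_1\,(b_j+b_l-3)+a_2\,(2f-1)\,\varphi(b_j,b_l),\\
\Delta_f&=6a_1(1-b_1)(1-b_2)(1-b_3)-1,\\
\Delta_w&=r^4\big[f\,b_1b_2b_3+(1-a_0)(1-a_1)(1-a_2)\big]-1 .
\end{aligned}\tag{2}
$$

The intuition is as follows. The clock players become active in turn, and each turn lasts far longer than the whole preceding history.

| Active player | Effect |
|---|---|
| $a_0$ | The racers move to $111$. |
| $a_1$ | The racers return to $000$, and their mutual attraction shrinks the spread. The flag rises. |
| $a_2$ | The racers run at the barrier until the flag falls. They then retrace their path. |

A failed attempt at the barrier separates the racers widely, but the retracing undoes this. The spread therefore shrinks from one cycle to the next, and eventually every attempt succeeds. The witness is rewarded during the successful attempts.

## 3 Results

We first state the main separation, then two extensions, and finally the two-player bounds.

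### 3.1 A Top-Ranked Agent That Goes Extinct

Let $H$ be the set of the $72$ pure profiles of $\Gamma$ that satisfy three conditions:

- $a_0,a_1,a_2$ are not all equal;
- if $f=1$, then $b_1+b_2+b_3\le1$;
- $w=0$.

**Theorem 3.1.1.** *The game $\Gamma$ has the following properties.*

1. *Its only MCC is $H$. For each $m\ge2$ there is a constant $C_m$ such that $\pi_\alpha(H)\ge1-C_me^{-(m-1)\alpha}$ for all $\alpha>0$. In particular, the witness's agent $0$ has limiting score one.*
2. *Along every interior replicator trajectory, the witness plays agent $0$ with probability at most $e^{-t}$ for all sufficiently large $t$. In particular, the total probability of $H$ tends to zero.*
3. *In every Nash equilibrium, the witness plays agent $1$.*

*Proof.* See Sections 5.2.2–5.2.4.

Since the MCC is unique, no rule for selecting among MCCs can repair the ranking. Neither can a different choice of transition probabilities within the MCC. By part 3, the Nash equilibrium correctly predicts the fate of the witness in this game.

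### 3.2 Convergent Dynamics and Arbitrary Discrepancies

Typical trajectories of $\Gamma$ cycle forever, but the separation does not depend on this. Let $\Gamma'$ be obtained by multiplying the payoffs of all players except the witness by $1-w$.

**Theorem 3.2.1.** *Part 1 of Theorem 3.1.1 holds for $\Gamma'$. Every interior replicator trajectory of $\Gamma'$ converges to a Nash equilibrium with $w=1$.*

*Proof.* See Section 5.2.5.

The witness can also act as a switch between two arbitrary games.

**Theorem 3.2.2.** *Let $G_0$ and $G_1$ be games with the same $K$ players and the same strategy sets. There is a game with these players and eight additional two-strategy players such that:*

1. *its MCCs are exactly the sets $H\times H'$, where $H'$ is an MCC of $G_0$;*
2. *for each $m\ge2$, the total variation distance between the original players' marginal of $\pi_\alpha$ and the α-Rank distribution of $G_0$ tends to zero as $\alpha\to\infty$;*
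3. *along every interior replicator trajectory, the distance between the original players' mixed profile and some interior replicator trajectory of $G_1$ tends to zero exponentially fast.*

*Proof.* See Section 5.2.6.

### 3.3 Two-Player Games

A robust cause of extinction is strict dominance. Call a strategy a *survivor* if it remains after iterated elimination of strategies that are strictly dominated by pure strategies. The probability of every other strategy tends to zero along every interior replicator trajectory [9]. The next theorem shows how much score α-Rank can give to those other strategies.

**Theorem 3.3.1.** *Fix $m\ge2$, and consider two-population α-Rank on $N\times N$ games.*

1. *In every game and for every $\alpha>0$, the profiles in which both players use survivors have total score at least $N^{-2}(2Nm)^{-2N}$.*
2. *For $N=2L\ge100$, there is a nonempty open set of games in which the profiles where at least one player uses a survivor have total limiting score at most*
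$$\frac{4\cdot24^{L-27}}{(L-27)!}=N^{-(1/2-o(1))N}.$$

*Proof.* See Section 5.2.7.

By part 1, an agent with limiting score one in a two-player game is always a survivor. Dominance can thus bring two-player games extremely close to the separation of Theorem 3.1.1, but it cannot achieve that separation exactly.

## 4 Discussion

Our results are consistent with the theorems of [1]. Chain components allow small perturbations at arbitrarily late times, and such a perturbation can revive a strategy that is nearly extinct. Theorem 3.1.1 shows that the link between MCCs and the replicator dynamics depends on those perturbations. In general games, an unperturbed interior trajectory need never return to an MCC, and this can be true of all such trajectories at once. A limiting score of one does not certify that an agent can survive, and a limiting score of zero is compatible with the agent always taking over its population.

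Several questions remain open. We do not know whether the exact separation is possible with two players, or on an open set of games. Our construction needs identical racers and an exact reversal of their motion. The constants $1/2$ and $2$ in the exponents of Theorem 3.3.1 do not match. Finally, our results concern the multi-population model and do not address single-population α-Rank.

## 5 Supplementary Material

### 5.1 Most Closely Related Work

Sink components of response graphs go back to the sink equilibria of [2]. They were proposed as proxies for replicator limits in [1, 3], and Biggar and Shames [4] developed their relation to chain components. The faces spanned by an MCC form an attractor in two-player zero-sum games [5], and in two-player games under a pseudoconvexity condition [6]. The stability of MCCs that are simple cycles is established in [8].

The closest negative results are [6] and [7]. Biggar and Papadimitriou [6] construct games with two MCCs and a single attractor, using heteroclinic connections inside subgames. Abbadi, Laraki and Mertikopoulos [7] exhibit an unstable sink component, with escape from fully mixed initial conditions, for follow-the-regularized-leader dynamics in general. Theorem 3.1.1 is restricted to the replicator dynamics. For those dynamics, it strengthens escape along some trajectories to extinction along all interior trajectories, in a game with only one MCC. We know of no earlier example with this property.

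Viossat [13] showed that the single-population replicator dynamics can eliminate all strategies used in correlated equilibrium, from an open set of initial conditions. Hofbauer and Sandholm [14] showed that dominated strategies can persist under a broad class of non-imitative dynamics, which is close in spirit to Theorem 3.3.1.

Two components of $\Gamma$ are borrowed. The barrier modifies the gadget of [6]. The clock is an asymmetric form of Jordan's three-player matching pennies [10], whose convergence to a boundary cycle is studied in [11, 12]. We prove the estimates that we need for it below. The new ingredient is the combination of synchronization and reversal that drives trajectories through the barrier.

### 5.2 Proofs

Maxima, minima and spreads of smooth functions are locally Lipschitz. Differential inequalities for them are understood to hold almost everywhere.

#### 5.2.1 Proof of Lemma 2.2.1

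The partial derivatives of $\varphi$ are at most $3$ in absolute value on $[0,1]^2$, and $\sigma'\le1/4$. So long as $D\le1/10$, we therefore have
$$\dot y_i\ge\tfrac15-\tfrac34D\ge\tfrac1{10}.$$
Also $\dot y_i-\dot y_j=(\sigma(y_j)-\sigma(y_i))(5\sigma(y_l)-2)$. Write $u=\min_iy_i$. Since $|(\log\sigma')'|\le1$,
$$\dot D\le3\big(\sigma(u+D)-\sigma(u)\big)\le3e^{D}\sigma'(u)D\le4\sigma'(u)D.$$
As $\dot u\ge1/10$, the time integral of $\sigma'(u)$ is at most $10$. Hence $D\le e^{40}D(y)\le1/20$, and the spread never reaches $1/10$. ∎

#### 5.2.2 Proof of Theorem 3.1.1, Parts 1 and 3

**No edge leaves $H$.** Consider a profile in $H$.

- A weakly improving clock move sets $a_k=1-a_{k+1}$, so the clock stays nonconstant.
- We have $\Delta_w=-1$, so the witness stays at $0$.
- The flag can move to $1$ only if all racers play $0$.
- If $f=1$ and one racer plays $1$, each other racer has $\Delta_{b_i}=-a_0-2a_1-a_2<0$.

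Payoffs at pure profiles are integers, so every deviation out of $H$ loses at least $1$.

**The set $H$ is the only MCC.** The six nonconstant clock profiles form a cycle of improvements, and each constant clock profile leads into this cycle. From any profile, we can thus move the clock to $(a_0,a_1,a_2)=(0,1,0)$, then all racers to $0$, then the flag to $1$, and then the witness to $0$. Call the resulting profile $s^\circ\in H$. It is reachable from everywhere, so the unique MCC is the set of profiles reachable from $s^\circ$. This set is contained in $H$.

Conversely, from $s^\circ$ we can move the clock to $(1,0,0)$, lower the flag, and raise any set of racers. We can instead move the clock to $(0,0,1)$ and raise at most one racer. In either case the clock can then move to any nonconstant profile. These paths reach all of $H$.

**The score of $H$.** Let $q(s)$ be the expected time for the chain $Q$ to reach $H$ from $s$. Every profile has a path to $H$ in the response graph. By (1), $q$ is therefore bounded by a constant depending only on $m$. We have $q=0$ on $H$ and $Qq=-1$ off $H$. The identity $\pi_\alpha Qq=0$ gives
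$$\pi_\alpha(S\setminus H)=\sum_{s\in H,\ s'\notin H}\pi_\alpha(s)Q(s,s')q(s')\le C_me^{-(m-1)\alpha}.$$

**Nash equilibria.** At an equilibrium, $a_{k+1}>1/r$ forces $a_k=0$, then $a_{k-1}=1$, and then $a_{k+1}=0$, a contradiction. The case $a_{k+1}<1/r$ is contradictory in the same way. Thus every $a_k$ equals $1/r$. Then $\Delta_w\ge r^4(1-1/r)^3-1>0$, so $w=1$. ∎

#### 5.2.3 The Clock

Fix an interior trajectory. The clock logits satisfy the closed system $\dot c_k=1-r\sigma(c_{k+1})$.

**Lemma 5.2.1.** *Either $a_k\to1/r$ for all $k$, or there are times $t_n\to\infty$ such that, for all large $n$,*
$$\tfrac r2\,t_n\le t_{n+1}\le2r\,t_n,$$
*and, uniformly on $J_n=[1.01\,t_n,\ 0.99\,t_{n+1}]$,*
$$a_n=1-o(1),\qquad a_{n-1},\,a_{n+1}\le e^{-100t_n}.$$

*Proof.* Define $c^*$ by $\sigma(c^*)=1/r$. Call player $k$ *up* if $c_k>c^*$ and *down* if $c_k<c^*$. Then $c_k$ decreases when $k+1$ is up and increases when $k+1$ is down.

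If the three logits start equal, they stay equal and converge to $c^*$. Assume from now on that they do not start equal.

*Step 1: the spread is nondecreasing.* We have
$$\tfrac{d}{dt}(c_k-c_{k+1})=r(a_{k+2}-a_{k+1}).\tag{3}$$
This is nonnegative if $c_{k+1}$ is the smallest logit and nonpositive if it is the largest. Every pair of clock players has the form $\{k,k+1\}$, so $D(c)$ is nondecreasing.

*Step 2: the players take turns.* In each of the regions $\{\text{all }c_k\ge c^*\}$ and $\{\text{all }c_k\le c^*\}$, all logits move monotonically toward $c^*$. A trajectory that stayed in one region would converge to the unique rest point $(c^*,c^*,c^*)$, contrary to Step 1. The two regions meet only at that point. Hence at some time one player is up and another is down.

At that time, or immediately afterward, some player $k$ is up while $k-1$ is down. So long as $k$ is up, $c_{k-1}$ decreases, and so $c_{k+1}$ increases at a rate bounded away from zero. Player $k$ stays up until $k+1$ is up, and then goes down in finite time. The same situation now holds with $k+1$ in place of $k$.

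We obtain times $t_n<t_n'<t_{n+1}$ such that player $n$ goes up at $t_n$, player $n-1$ goes down at $t_n'$, and there are no other late crossings. The logits are nonconstant analytic functions of time, so $t_n\to\infty$.

*Step 3: the spread diverges.* At late times $c^*$ lies between the smallest and largest logits. If the spread were bounded, the trajectory would be bounded too. Any trajectory in its $\omega$-limit set would then have constant positive spread. By (3), two of its coordinates would agree at almost every time. By analyticity, one fixed pair would agree identically, and (3) would then force all three to agree. This contradiction shows that $\max_k|c_k|\to\infty$.

*Step 4: the clock is almost always nearly pure.* Take $B$ so large that $|1-r\sigma(c)|\ge1/2$ outside the band $|c-c^*|\le B$, and fix $W>0$. Speeds are bounded, so in every sufficiently late window of length $W$, some $c_k$ stays on one side of the band.

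In that window, $c_{k-1}$ is monotone with speed at least $1/2$. It lies in the band for at most one interval, of length at most $4B$. Before and after that interval, $c_{k-2}$ is monotone with speed at least $1/2$. Thus each logit spends at most $12B$ time in the band during the window.

Letting $W$ and then $B$ grow shows that $\int_0^t|a_k-\mathbf 1[k\text{ is up}]|=o(t)$. Let $U_k(t)$ be the time that $k$ spends up during $[0,t]$. Then
$$c_k(t)=t-rU_{k+1}(t)+o(t).\tag{4}$$

*Step 5: the estimates.* Applying (4) to $c_{n-1}(t_n')=c^*$ gives
$$(1+o(1))\,t_n'=rU_n(t_n')\ge r(t_n'-t_n).$$
So $t_n'\le1.001\,t_n$ for large $n$. Applying it to $c_{n+1}(t_{n+1})=c^*$ gives
$$(1+o(1))\,t_{n+1}=rU_{n-1}(t_{n+1})=rU_{n-1}(t_n').\tag{5}$$
Hence $t_{n+1}\le2rt_n$.

At time $t_n$, both $c_n$ and $c_{n-1}$ are at least $c^*$. By (4), $U_{n+1}(t_n)$ and $U_n(t_n)$ are at most $t_n/r+o(t_n)$. Some player is up at every late time, so $U_{n-1}(t_n)\ge(1-2/r-o(1))t_n$. Now (5) gives $t_{n+1}\ge rt_n/2$.

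Player $n$ is the only one up on $(t_n',t_{n+1})\supset J_n$, and player $n+1$ is down on $[t_n,t_{n+1})$. For $t\in J_n$, (4) therefore gives, up to errors $o(t_n)$,
$$c_n(t)=t-t_n,\qquad c_{n-1}(t)=-(r-1)(t-t_n'),\qquad c_{n+1}(t)=-(t_{n+1}-t).$$
The first expression is at least $0.01\,t_n$, and the other two are at most $-5000\,t_n$. The lemma follows. ∎

#### 5.2.4 Proof of Theorem 3.1.1, Part 2

If $a_k\to1/r$ for all $k$, then eventually $\Delta_w\ge r^4/2-1$, and the claim follows. Assume the second alternative of Lemma 5.2.1.

Let $y_i$ and $g$ be the logits of $b_i$ and $f$. By (2), $|\dot y_i|\le7$ and $-1\le\dot g\le5$. Hence
$$|y_i(t)|,\ |g(t)|\le8t\quad\text{for all large }t.\tag{6}$$

Let $n$ be a large multiple of $3$, and put $T_j=t_{n+j}$. Then $T_{j+1}/T_j$ lies between $5\cdot10^5$ and $2\cdot10^6$. All asymptotic notation refers to $n\to\infty$ and is uniform on the stated time intervals. We call $[0.99T_j,1.01T_j]$ the *gap at $T_j$*. Within it, each $y_i$ changes by at most $0.14T_j$.

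Steps 1–3 below make no assumption on the spread of the racers.

**Step 1: the turn of $a_0$.** On $J_n$ we have $\dot g=-1+o(1)$. By (6), $g\le-T_0/2$ on $[10T_0,0.99T_1]$. On this interval $f=o(1)$, so $\dot y_i\ge1-o(1)$. Applying (6) at $10T_0$ gives $y_i(0.99T_1)\ge0.98T_1$. Thus
$$y_i\ge0.8T_1\quad\text{in the gap at }T_1.\tag{7}$$

**Step 2: the turn of $a_1$.** On $J_{n+1}$ we have $\dot y_i\le-1+o(1)$. By (6), all $y_i\le-T_1/2$ on $[10T_1,0.99T_2]$. On this interval $\dot y_i=-3+o(1)$ and $\dot g=5+o(1)$. At time $0.99T_2$, the logits $y_i$ and $g$ are therefore within $0.001T_2$ of $-2.97T_2$ and $4.95T_2$, respectively. Thus
$$-3.2T_2\le y_i\le-2.8T_2,\qquad4.9T_2\le g\le5.1T_2\qquad\text{in the gap at }T_2.\tag{8}$$

**Step 3: the turn of $a_2$ undoes its own effect.** Put $\tau=1.01T_2$ and
$$\theta(t)=\int_\tau^t a_2\,(2f-1)\,dt'.$$
On $J_{n+2}$ we have $|\dot g+1|\le6e^{-100T_2}$, so $g(t)=g(\tau)-(t-\tau)+o(1)$. Since $2f-1=\tanh(g/2)$ and $a_2=1-o(1)$,
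$$\theta(t)=g(\tau)-|g(t)|+o(T_2).\tag{9}$$
By (8), $\theta(10T_2)>0>\theta(12T_2)$. Choose $\bar\tau\in[10T_2,12T_2]$ with $\theta(\bar\tau)=0$.

On $J_{n+2}$, equation (2) gives
$$\big|\dot y_i-\dot\theta\,\varphi(\sigma(y_j),\sigma(y_l))\big|\le6e^{-100T_2}.$$
The vector field of $\Phi$ is $\frac32$-Lipschitz in the maximum norm, and $|\dot\theta|\le1$. By Grönwall's inequality,
$$\big\|y(t)-\Phi^{\theta(t)}(y(\tau))\big\|_\infty\le4e^{-100T_2}e^{18T_2}=o(1)\qquad(\tau\le t\le\bar\tau).\tag{10}$$
In particular,
$$y(\bar\tau)=y(\tau)+o(1).\tag{11}$$

On $[\bar\tau,0.99T_3]$ we have $g\le-3T_2$. There, $\dot y_i=-1+o(1)$ for as long as all three racer logits are below $-T_2$. By (8) and (11), they start below $-2T_2$, so they keep decreasing. This gives $y_i(0.99T_3)\le-0.98T_3$. Allowing for the gap at $T_3$, we conclude that
$$y_i\le-2T_2\quad\text{on }[\bar\tau,1.01T_3].\tag{12}$$

**Step 4: the racers synchronize.** Write $D(t)=D(y(t))$. From (2),
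$$\dot y_i-\dot y_j=-(b_i-b_j)\big[a_0+a_1+a_2(2f-1)(5b_l-2)\big].\tag{13}$$
In particular, $|\dot D|\le5(\max_ib_i-\min_ib_i)$. On the intervals in (7), (8) and (12), this bound is exponentially small in $T_0$, while the intervals have length $O(T_0)$. So $D$ changes by $o(1)$ on each of them. By (11), its net change over $[\tau,\bar\tau]$ is also $o(1)$.

On $J_n$ and $J_{n+1}$, the bracket in (13) is at least $0.9$. Hence
$$\dot D\le-0.9\,\big(\max_ib_i-\min_ib_i\big)\le0.$$

We claim that $D$ contracts by a fixed factor on $J_{n+1}$. Let $D_0\ge D_1$ be its values at the start and end of that interval. Let $Y=\max_iy_i$, with initial and final values $Y_0$ and $Y_1$. Since $D\ge D_1$ throughout and $|\dot Y|\le7$,
$$
\begin{aligned}
D_0-D_1&\ge0.9\int_{J_{n+1}}\big(\sigma(Y)-\sigma(Y-D_1)\big)\,dt\\
&\ge\frac{0.9}{7}\int_{Y_1}^{Y_0}\big(\sigma(u)-\sigma(u-D_1)\big)\,du\\
&\ge\frac{0.9}{7}\,D_1\big(\sigma(Y_0-D_1)-\sigma(Y_1)\big).
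\end{aligned}
$$
By (7), $Y_0-D_1\ge Y_0-D_0\ge0.8T_1$. By (8), $Y_1\le-2.8T_2$. The last expression is therefore at least $D_1/8$ for large $n$, and so $D_1\le\frac89D_0$.

Combining these estimates over one full cycle of the clock gives
$$D(1.01\,t_{n+5})\le\tfrac89\,D(1.01\,t_{n+2})+o(1).$$
Hence $D(\tau)\to0$ as $n\to\infty$ through multiples of $3$.

**Step 5: every late attempt crosses the barrier.** For large $n$, Lemma 2.2.1 applies to $y(\tau)$. Under $\Phi$, each coordinate has speed at least $1-4\sigma(-6)>0.99$ while all coordinates are at most $-6$. By (8), the largest coordinate reaches $-6$ before $\Phi$-time $3.3T_2$. By the lemma, all coordinates of $\Phi^\theta(y(\tau))$ are at least $0.02T_2-7$ whenever $\theta\ge3.5T_2$.

For $t\in[4.6T_2,5.6T_2]$, (8) and (9) give $g(t)\ge0.3T_2$ and $\theta(t)\ge3.5T_2$. By (10),
$$f\,b_1b_2b_3=1-o(1)\quad\text{on }[4.6T_2,5.6T_2].\tag{14}$$

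**Step 6: the witness.** Every large $t$ lies in $[5.6T_2,5.6T_5]$ for some large multiple $n$ of $3$. Since $T_5\le8r^3T_2$, (14) gives
$$\int_0^t f\,b_1b_2b_3\,dt'\ge\frac{T_2}2\ge\frac{t}{90r^3}.$$
The witness's logit has thus increased by at least $(r/90-1)t$ by time $t$. It exceeds $t$ for all large $t$, and so $1-w(t)\le e^{-t}$. ∎

#### 5.2.5 Proof of Theorem 3.2.1

Deviations from profiles with $w=0$ have the same payoff differences in $\Gamma'$ as in $\Gamma$. When $w=1$, the other seven players are indifferent. They can move along the response graph to their strategies in $s^\circ$, after which the witness moves to $0$. The proof of part 1 in Section 5.2.2 therefore applies to $\Gamma'$.

Consider an interior trajectory of $\Gamma'$, and put $u(t)=\int_0^t(1-w)\,dt'$. The seven players other than the witness follow $z(u(t))$, where $z$ is their trajectory in $\Gamma$ from the same initial condition. Since $\frac d{dt}\log w=(1-w)\Delta_w$,
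$$\log w(t)=\log w(0)+\int_0^{u(t)}\Delta_w(z(v))\,dv.$$
The left side is negative. By Theorem 3.1.1, the integral tends to infinity with its upper limit. Hence the increasing function $u$ is bounded and converges. It follows that $z(u(t))$ and $w(t)$ converge. Since $1-w$ is integrable, $w\to1$.

At the limit point, the seven other players are indifferent. Also $\Delta_w\ge0$ there, since otherwise the witness's logit would tend to $-\infty$. The limit is therefore a Nash equilibrium. ∎

#### 5.2.6 Proof of Theorem 3.2.2

The eight new players play $\Gamma$ with all payoffs multiplied by a large constant $\lambda$. The original players receive their payoffs from $G_0$ when the witness plays $0$, and from $G_1$ when it plays $1$. Let $S$ be the original set of profiles.

**MCCs.** The new players are unaffected by the original ones. Thus $H\times S$ is reachable from every profile, and no edge leaves it. On this set, the response graph is the Cartesian product of the strongly connected graph on $H$ with the response graph of $G_0$. This proves part 1.

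**Scores.** In this paragraph, constants $C$ may depend on the games and on $m$, but not on $\alpha$. The new players' marginal of $\pi_\alpha$ is the α-Rank distribution of $\Gamma$ at intensity $\lambda\alpha$. Hence $\pi_\alpha(w=1)\le Ce^{-(m-1)\lambda\alpha}$.

Let $\nu$ be the original players' marginal. Let $Q_0,Q_1$ be the generators for $G_0,G_1$, and let $\mu$ be the stationary distribution of $Q_0$. For every $v:S\to\mathbb R$, stationarity gives $\mathbb E_{\pi_\alpha}[Q_wv]=0$. Therefore
$$|\nu(Q_0v)|\le C\|v\|_\infty e^{-(m-1)\lambda\alpha}.$$

Fix $F:S\to[0,1]$ and a profile $o\in S$. Let $v(s)$ be the expected integral of $F-\mu(F)$ along the chain $Q_0$, started at $s$ and stopped on hitting $o$. Then $Q_0v=\mu(F)-F$ away from $o$. The identity also holds at $o$, because both sides have $\mu$-mean zero.

Let $R$ bound all payoff differences in $G_0$. Every profile is at most $K$ deviations from $o$, so (1) bounds the expected hitting time, and hence $\|v\|_\infty$, by $Ce^{(m-1)KR\alpha}$. Thus
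$$|\nu(F)-\mu(F)|\le Ce^{-(m-1)(\lambda-KR)\alpha}.$$
Taking $\lambda>KR$ proves part 2.

**Trajectories.** Describe the original players by the log-ratios of their probabilities to those of fixed reference strategies, collected in a vector $\xi$. In these coordinates, the replicator fields $V_0,V_1$ of $G_0,G_1$ are smooth, bounded and globally Lipschitz. Let $\Lambda$ be a Lipschitz constant of $V_1$, and let $\Psi^t$ be its flow.

Scaling the payoffs of $\Gamma$ speeds up its dynamics by the factor $\lambda$. By Theorem 3.1.1,
$$\dot\xi=V_1(\xi)+(1-w)\big(V_0(\xi)-V_1(\xi)\big)=V_1(\xi)+O(e^{-\lambda t}).$$
The derivative of $\Psi^{-t}(\xi(t))$ is then $O(e^{(\Lambda-\lambda)t})$. For $\lambda>2\Lambda$, this function converges to a point $\xi_\infty$, with error $O(e^{(\Lambda-\lambda)t})$. Consequently,
$$\|\xi(t)-\Psi^t(\xi_\infty)\|=O(e^{(2\Lambda-\lambda)t}).$$
Probabilities are Lipschitz functions of $\xi$, so part 3 follows. Any $\lambda>\max(KR,2\Lambda)$ gives all three parts. ∎

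#### 5.2.7 Proof of Theorem 3.3.1

**Part 1.** Eliminate all currently dominated strategies in each round. The process ends after at most $2N-2$ rounds. A best response to a strategy that survives $j$ rounds itself survives $j+1$ rounds. From any profile, at most $2N$ alternating best responses therefore lead to a pair of survivors.

The total rate out of each profile is at most $2N$. By (1) and stationarity, each edge $s\to s'$ of the response graph satisfies $\pi_\alpha(s')\ge\pi_\alpha(s)/(2Nm)$. Starting the path at a profile of score at least $N^{-2}$ proves the bound.

**Part 2.** A strategy is a pair $(\ell,\beta)$, with *level* $\ell\in\{1,\dots,L\}$ and *bit* $\beta\in\{0,1\}$. Player 1 *wins* if the two bits agree, and player 2 wins otherwise. Against an opponent at level $\ell'$, the strategy $(\ell,\beta)$ pays
$$
\begin{cases}
\ell+L\cdot\mathbf 1[\text{the player wins}]&\text{if }\ell\le\ell'+1\quad(\textit{safe}),\\
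-2\ell-\beta&\text{if }\ell\ge\ell'+2\quad(\textit{exposed}).
\end{cases}
$$

Suppose that $j<L$ and all levels below $j$ have been eliminated. Then $(j+1,\beta)$ strictly dominates $(j,\beta)$. The survivors are therefore the strategies at level $L$, on which the game is matching pennies. The four surviving profiles form a cycle that is reachable from everywhere, so the MCC is unique.

No unilateral deviation leaves the deviator's payoff unchanged. As $\alpha\to\infty$, $\pi_\alpha$ therefore converges to the unique stationary distribution $\pi$ of the chain in which each improving move has rate $1$. Sufficiently small changes in the payoffs preserve all these comparisons, and so preserve both $\pi$ and the set of survivors. It suffices to bound $\pi$ for this one game.

Let the *height* of a profile be the larger of its two levels. An improving move either leads to a safe strategy or does not raise the mover's level. From height $j$, its target level is thus at most $j+1$.

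Fix $j\ge27$. At height $j$, call an improving move *high* if its target level is at least $j-1$, and *low* otherwise. There are at most $12$ high moves, and profiles of height $j$ fall into two cases.

- *Both levels are at least $j-1$.* The loser has at least $j-2$ low moves, obtained by changing its bit. Any low move either lowers the height or leads to the second case.
- *One level is $j$ and the other is at most $j-2$.* The player at level $j$ is exposed and has at least $j-2$ low moves, each of which lowers the height. Low moves by the other player remain in this case.

From any profile of height $j$, a high move therefore occurs before the height falls with probability at most $q_j=24/(j-2)$. The expected time until one of these two events is at most $2/(j-2)$. Since $L\ge50$, we have $q_L\le1/2$, and a visit to height $L$ has expected duration at most $4/(L-2)\le1$.

Let $F_j$ be the stationary rate of transitions from height $j$ to height $j+1$. At most four moves have target level $j+1$, so $F_j\le4$ for every $j$. By stationarity, $F_j$ is also the rate of transitions from heights above $j$ to heights at most $j$. Visits to height $j$ thus begin at rate at most $F_{j-1}+F_j$. For $27\le j<L$, this gives
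$$F_j\le q_j(F_{j-1}+F_j),\qquad\text{that is,}\qquad F_j\le\frac{24}{j-26}\,F_{j-1}.$$
Hence
$$\pi(\text{height }L)\le F_{L-1}\le\frac{4\cdot24^{L-27}}{(L-27)!}.$$
The profiles of height $L$ are exactly those in which at least one player uses a survivor. ∎
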